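# THE EXACT RANGE OF THE INERTIAL FACTOR IN A GENERALIZED PROXIMAL POINT ALGORITHM WITH ALTERNATING OR PERIODIC INERTIAL STEPS FOR CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu and Ezeora [J. Nonlinear Var. Anal. 5 (2021), 881-892] proved that the generalized proximal point algorithm with relaxation $\gamma\in(0,2)$ and alternating inertial steps converges weakly if the inertial factor satisfies $0\le\alpha<(2-\gamma)/\gamma$. We ask how much inertia the method tolerates in convex minimization when one inertial step is taken every $m\ge2$ iterations. For constant parameters, we prove that it converges weakly for every proper lower semicontinuous convex function with a minimizer if and only if
$$\gamma(1+\alpha)-1<\min\{1+(m-1)\gamma,\ |1-\gamma|^{1-m}\}.$$
For $\gamma=1$ this means $\alpha<m$. Throughout this range, the extrapolated points are Fejér monotone, and the convergence is linear if the inverse of the subdifferential is Lipschitz continuous at the origin. In the same range, we find the exact worst-case residual and objective error after $mN$ iterations, for all sufficiently large $N$. The results also decide when gradient descent with one long step after every $m-1$ equal short steps converges on all smooth convex functions with a minimizer.

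**Keywords.** Alternated inertial step; Convex minimization; Fejér monotonicity; Proximal point algorithm; Worst-case error.

## 1. Introduction

Let $H\neq\{0\}$ be a real Hilbert space. In this paper, $f:H\to(-\infty,+\infty]$ is always a proper lower semicontinuous convex function that attains its minimum, and $T:=\partial f$. We study the problem
$$\text{find } x\in H \text{ such that } 0\in T(x),\tag{1.1}$$
whose solution set $zer(T)$ consists of the minimizers of $f$.

Fix $c>0$. The proximal point algorithm (PPA) [1] iterates the resolvent $J_{cT}:=(I+cT)^{-1}$. The generalized PPA [2, 3] iterates $I-\gamma(I-J_{cT})$ with $\gamma\in(0,2)$. Alvarez and Attouch [4] added an inertial term to each step of the PPA, and Mu and Peng [5] proposed to add it only at every second step. Given $\alpha\ge0$, an integer $m\ge2$ and $z^0,z^1\in H$, we consider
$$w^k=\begin{cases}z^k+\alpha(z^k-z^{k-1}),&k\equiv1\pmod m,\\ z^k,&\text{otherwise},\end{cases}\qquad z^{k+1}=w^k-\gamma\big(w^k-J_{cT}(w^k)\big),\quad k\ge1.\tag{1.2}$$

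For $m=2$, this is the algorithm of Shehu and Ezeora [6]. For maximal monotone operators and $\alpha<(2-\gamma)/\gamma$, they obtained Fejér monotonicity of $\{z^{2k}\}$ and weak convergence, as well as linear convergence when $T^{-1}$ is Lipschitz continuous at $0$. The same bound on $\alpha$ appears in Iutzeler and Hendrickx [7], who also noted that alternated inertia amounts to alternated relaxation. Iutzeler and Malick [8] showed that, in convex minimization, objective values can decrease for factors beyond the usual Fejér range.

These conditions are sufficient ones. We ask for which $(m,\gamma,\alpha)$ algorithm (1.2) solves every problem (1.1), and what the inertial steps gain in the worst case.

The closest tools come from the analysis of gradient descent, since (1.2) is gradient descent on a Moreau envelope with a periodic long step. Exact bounds for constant steps were studied in [9, 10] and, for the generalized PPA with $\gamma\le\sqrt2$, in [11]. Grimmer [12] obtained rates for particular periodic patterns, including $(2.9,1.5)$ and $(1.5,4.9,1.5)$, from computer-generated certificates. A sufficient condition for periodic extrapolation along a whole block of gradient steps is given in [13]. Non-periodic schedules can achieve a better order of convergence [14, 15].

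Grimmer, Shu and Wang [15] asked whether $n$ equal steps of the particular size determined by $(1+n\gamma)(\gamma-1)^n=1$ satisfy an inequality they call s-composability. Zhao [16] recently proved that they do. At that value of $\gamma$, our Lemma 3.2 is a proximal form of this inequality, and the sufficiency part of Theorem 3.1 can also be deduced from [16]. Here we treat every $\gamma\in(0,2)$.

Define
$$\alpha^*:=\frac{1+\min\{1+(m-1)\gamma,\ |1-\gamma|^{1-m}\}}{\gamma}-1,\tag{1.3}$$
where $0^{1-m}:=+\infty$. Thus $\alpha^*=m$ if $\gamma=1$. For the algorithm of [6], that is, for $m=2$,
$$\alpha^*=\frac2\gamma\quad(0<\gamma\le\sqrt2),\qquad \alpha^*=\frac{2-\gamma}{\gamma-1}\quad(\sqrt2\le\gamma<2).$$
We prove the following:

- algorithm (1.2) converges weakly for all $f$ and all initial points if and only if $\alpha<\alpha^*$;
- the extrapolated points $w^{mj+1}$ are Fejér monotone for all $f$ and all initial points if and only if $\alpha\le\alpha^*$;
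- for $\alpha<\alpha^*$, the convergence is linear if $T^{-1}$ is Lipschitz continuous at $0$;
- for $\alpha<\alpha^*$ and all sufficiently large $N$, the worst-case subgradient norm and objective error at $J_{cT}(w^{mN})$ are exactly those of a single proximal step from $w^1$ with parameter $c\,[1+(mN-1)\gamma+(N-1)\alpha\gamma]$.

To our knowledge, neither the range (1.3) nor the exact errors throughout it were known.

## 2. Preliminaries

A sequence is *Fejér monotone* if its distance to each point of $zer(T)$ is nonincreasing. Following [1], $T^{-1}$ is *Lipschitz continuous at $0$ with modulus $a>0$* if $zer(T)=\{z^*\}$ and there is $\tau>0$ such that $\|x-z^*\|\le a\|v\|$ whenever $v\in T(x)$ and $\|v\|\le\tau$.

For an integer $n\ge1$ and $\gamma\in(0,2)$, put
$$S:=1+n\gamma,\qquad M:=\min\{S,\ |1-\gamma|^{-n}\},\qquad U:=1+n\gamma(2-\gamma).\tag{2.1}$$
We have $S^2-U=n(n+1)\gamma^2$ and, for $\gamma\ne1$,
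$$|1-\gamma|^{-2n}=1+\gamma(2-\gamma)\sum_{j=1}^n|1-\gamma|^{-2j}.\tag{2.2}$$
Hence $U<M^2\le S^2$. For $\sqrt U\le\mu\le M$, define
$$\theta(\mu):=\frac{\mu^2-U}{S^2-U}\in[0,1].\tag{2.3}$$
Let $\bar\gamma$ be the unique root of $(1+n\gamma)(\gamma-1)^n=1$ in $(1,2)$. Since $(1+n\gamma)(1-\gamma)^n\le1$ for $\gamma\le1$, we have $M=S$, or equivalently $\theta(M)=1$, exactly when $\gamma\le\bar\gamma$.

Except in Lemma 3.1, we take $n=m-1$. We also write
$$h:=\gamma(1+\alpha),\qquad A:=h-1,\qquad \Gamma:=\gamma(m+\alpha)=S+A.$$
Since $A>-1$ and $M>1$, the condition $\alpha<\alpha^*$ is equivalent to $A^2<M^2$, and $\alpha=\alpha^*$ means $A=M$.

Set $F:=c(f-\min f)$ and, along (1.2),
$$y^k:=J_{cT}(w^k),\qquad u^k:=w^k-y^k\in\partial F(y^k),\qquad F_k:=F(y^k),\qquad G_k:=\|u^k\|^2.$$
Since $w^{mj}=z^{mj}$, algorithm (1.2) gives
$$w^{k+1}=w^k-\gamma_ku^k,\qquad \gamma_k:=\begin{cases}h,&m\mid k,\\ \gamma,&\text{otherwise}.\end{cases}\tag{2.4}$$
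We call $I_j:=\{m(j-1)+1,\dots,mj\}$ the $j$th cycle.

The next lemma collects standard estimates; compare [11, Section 3].

**Lemma 2.1.** *Let $v\in\operatorname{dom}F$ and $1\le p\le q$.*

(i) *We have*
$$\|w^p-v\|^2\ge\|y^q-v\|^2+2\langle u^q,y^q-v\rangle+G_q+\sum_{k=p}^{q-1}\big[2\gamma_k(F_k-F(v))+\gamma_k(2-\gamma_k)G_k\big].$$

(ii) *If $b_k:=\gamma_k-1\ge0$, then*
$$G_{k+1}-b_k^2G_k+2b_k(F_k-F(v))+2(F_{k+1}-F(v))\le\|y^k-v\|^2-\|y^{k+1}-v\|^2.\tag{2.5}$$

(iii) *If $\gamma_k\le2$, then $G_{k+1}\le G_k$.*

(iv) *Put $\ell_k:=\sum_{i=k}^{q-1}\gamma_i$. If $\gamma_k\le1$ for $p\le k<q$, then*
$$\sum_{k=p}^{q-1}\big[2\gamma_k(F_k-F_q)+\gamma_k(2-\gamma_k)G_k\big]\ge\ell_p(\ell_p+2)G_q.$$

*Proof.* We use the subgradient inequality $\langle u^k,y^k-v\rangle\ge F_k-F(v)$. For (i), sum the identities
$$\|w^k-v\|^2=\|w^{k+1}-v\|^2+2\gamma_k\langle u^k,y^k-v\rangle+\gamma_k(2-\gamma_k)G_k$$
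and write $w^q=y^q+u^q$. For (ii), expand $\|w^{k+1}-v\|^2$ in two ways, using $w^{k+1}=y^k-b_ku^k=y^{k+1}+u^{k+1}$.

Firm nonexpansiveness of $I-J_{cT}$ gives $\|u^{k+1}-u^k\|^2\le-\gamma_k\langle u^{k+1}-u^k,u^k\rangle$. Thus $G_{k+1}-G_k\le(1-2/\gamma_k)\|u^{k+1}-u^k\|^2$, which proves (iii).

Under the assumption of (iv), part (iii) yields
$$F_k-F_{k+1}\ge G_{k+1}-(1-\gamma_k)\langle u^k,u^{k+1}\rangle\ge\gamma_kG_q-\tfrac12(G_k-G_{k+1}).$$
Hence $F_k-F_q\ge\ell_kG_q-\frac12(G_k-G_q)$. The $k$th summand in (iv) is therefore at least $[2\gamma_k\ell_k+\gamma_k(2-\gamma_k)]G_q$. We conclude by the telescoping identity
$$\sum_{k=p}^{q-1}\big[2\gamma_k\ell_k+\gamma_k(2-\gamma_k)\big]=\ell_p(\ell_p+2),\tag{2.6}$$
which holds for arbitrary $\gamma_k$. $\square$

**Lemma 2.2** (see [17]). *A Fejér monotone sequence whose weak sequential cluster points all belong to $zer(T)$ converges weakly to a point of $zer(T)$.*

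## 3. Main Results

We first determine the range of convergence. We then prove linear convergence and the exact error estimates.

### 3.1. Weak convergence results

The following lemma is the main tool. We state it for any sequence satisfying an inequality of the form (2.5), because it will be applied both to single steps and to whole cycles. The proof tests that inequality at midpoints over intervals of indices. Zhao's certificate [16] for the stepsize $\bar\gamma$ is also assembled from intervals.

**Lemma 3.1.** *Let $n\ge1$, $b\in[0,1)$ and $\gamma=1+b$, and use the notation (2.1) and (2.3). Let $\psi$ be proper and convex, let $g_i\in\partial\psi(x_i)$ for $0\le i\le n$, and put $\psi_i:=\psi(x_i)$. Suppose that, for $0\le i<n$ and all $v\in\operatorname{dom}\psi$,*
$$\|g_{i+1}\|^2-b^2\|g_i\|^2+2b(\psi_i-\psi(v))+2(\psi_{i+1}-\psi(v))\le\|x_i-v\|^2-\|x_{i+1}-v\|^2.\tag{3.1}$$
*Then, for $\sqrt U\le\mu\le M$,*
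$$(\mu^2-1)\|g_n\|^2+\varepsilon\sum_{i=0}^{n-1}\big(\|g_i\|^2-\|g_n\|^2\big)\le\sum_{i=0}^{n-1}\big[\gamma(2-\gamma)\|g_i\|^2+2\theta(\mu)\gamma(\psi_i-\psi_n)\big].\tag{3.2}$$
*Here $\varepsilon\ge0$ depends only on $n,\gamma,\mu$, and $\varepsilon>0$ if $\mu<M$. Moreover, $\|g_0\|\ge\dots\ge\|g_n\|$.*

*Proof.* Subtracting a constant from $\psi$, we may assume $\psi_n=0$. Put
$$\theta:=\theta(\mu),\qquad \sigma_i:=\|g_{i+1}\|^2-b^2\|g_i\|^2,\qquad \phi_i:=\psi_i-\psi_{i+1},\qquad d_i:=x_i-x_{i+1}.$$

*Step 1: consequences of (3.1).* The choices $v=x_i$ and $v=x_{i+1}$ give
$$\sigma_i\le2\phi_i-\|d_i\|^2,\qquad \sigma_i\le\|d_i\|^2-2b\phi_i.\tag{3.3}$$
Add $b$ times the second inequality to the first. Since $\phi_i\le\|g_i\|\|d_i\|$, we get
$$\gamma\sigma_i\le(1-b)(2\gamma\phi_i-\|d_i\|^2)\le(1-b)\gamma^2\|g_i\|^2,$$
that is, $\|g_{i+1}\|\le\|g_i\|$. Averaging the two inequalities in (3.3) shows that
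$$e_i:=\sigma_i-(1-b)\phi_i\le0.\tag{3.4}$$

The left side of (3.1) equals $e_i+\gamma(\psi_i+\psi_{i+1})-2\gamma\psi(v)$. Sum (3.1) over $p\le i<n$ with $v=(x_p+x_n)/2$. The right sides add up to zero, and $\psi(v)\le\psi_p/2$. Therefore
$$\sum_{i=p}^{n-1}e_i\le\gamma\Big[(n-p-1)\psi_p-2\sum_{i=p+1}^{n-1}\psi_i\Big],\qquad0\le p<n.\tag{3.5}$$

*Step 2: choice of weights.* Since $\mu^2\ge U$, there is $\rho\ge1$ with
$$(1-b^2)\sum_{j=1}^n\rho^j=\mu^2-1.$$
By (2.2), $\varepsilon:=1-b^2\rho$ is nonnegative, and it is positive if $\mu<M$. Define
$$t_i:=\rho^{i+1}-1,\qquad \delta_i:=\frac{1-b}{\gamma}(t_i-t_{i-1}),\qquad \pi_l:=\frac{1-b}{\gamma\,l(l+1)}\sum_{j=1}^l(\rho^j-1).$$
Then $\pi_n=\theta$. Up to a constant factor, $\pi_l$ is the mean of the nondecreasing numbers $(\rho^j-1)/j$, $1\le j\le l$, with weights $j$. Hence $\pi_l\le\theta$ for $1\le l\le n$.

For $-1\le i\le n-2$, define $\lambda_i$ by
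$$\lambda_i+\theta=\frac{\sum_{j=i+1}^{n-1}(n-j)\delta_j}{(n-i)(n-i-1)}=\rho^{i+1}\pi_{n-1-i},\tag{3.6}$$
and put $\lambda_{n-1}:=\lambda_{n-2}$. The middle expression in (3.6) is half the mean of the nondecreasing numbers $\delta_j$, $i<j<n$, with weights $n-j$. Thus $\lambda_i$ is nondecreasing. The last expression gives $\lambda_{-1}=0$ and $\lambda_i\le\theta t_i\le t_i$. Finally, (3.6) implies
$$(n-i-1)\lambda_i-(n-i+1)\lambda_{i-1}=2\theta-\delta_i,\qquad0\le i<n.\tag{3.7}$$

*Step 3: summation.* In this step all sums run over $0\le i<n$. Multiply (3.5) by $\lambda_p-\lambda_{p-1}\ge0$ and sum over $p$. By (3.4) and (3.7),
$$\sum t_ie_i\le\sum\lambda_ie_i\le\gamma\sum\big[(n-i-1)(\lambda_i-\lambda_{i-1})-2\lambda_{i-1}\big]\psi_i=\gamma\sum(2\theta-\delta_i)\psi_i.$$
Summation by parts gives $(1-b)\sum t_i\phi_i=\gamma\sum\delta_i\psi_i$. Consequently,
$$\sum t_i\sigma_i\le2\theta\gamma\sum\psi_i.$$
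The right side of (3.2) is therefore at least
$$\sum t_i\sigma_i+(1-b^2)\sum\|g_i\|^2=(\mu^2-1)\|g_n\|^2+\varepsilon\sum\rho^i\big(\|g_i\|^2-\|g_n\|^2\big).$$
Since $\rho\ge1$ and $\|g_i\|\ge\|g_n\|$, this proves (3.2). $\square$

**Lemma 3.2.** *Suppose that $v\in zer(T)$, or that $\gamma\le\bar\gamma$ and $v\in\operatorname{dom}F$. Then, for $j\ge1$,*
$$\|w^{m(j-1)+1}-v\|^2\ge\|y^{mj}-v\|^2+2\langle u^{mj},y^{mj}-v\rangle+M^2G_{mj}+2\theta(M)n\gamma\,(F_{mj}-F(v)).\tag{3.8}$$

*Proof.* Put $p=m(j-1)+1$, $q=mj$ and $\theta=\theta(M)$. We have
$$(M^2-1)G_q\le\sum_{k=p}^{q-1}\big[\gamma(2-\gamma)G_k+2\theta\gamma(F_k-F_q)\big].$$
For $\gamma\le1$ this is Lemma 2.1(iv). For $\gamma>1$ it follows from (2.5) and Lemma 3.1 with $\mu=M$. Substitution into Lemma 2.1(i) gives (3.8) with the additional term
$$2(1-\theta)\gamma\sum_{k=p}^{q-1}(F_k-F(v))$$
on the right. This term is nonnegative if $v\in zer(T)$, and it vanishes if $\gamma\le\bar\gamma$. $\square$

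For $\gamma=1$, inequality (3.8) is essentially Güler's estimate for the PPA [18].

**Theorem 3.1.** *Let $m\ge2$, $\gamma\in(0,2)$, $\alpha\ge0$ and $c>0$. Put $\Lambda:=h+\theta(M)n\gamma$.*

(i) *For every $z^*\in zer(T)$ and $j\ge1$, algorithm (1.2) satisfies*
$$\|w^{mj+1}-z^*\|^2\le\|w^{m(j-1)+1}-z^*\|^2-(M^2-A^2)G_{mj}-2\Lambda F_{mj}.\tag{3.9}$$
*In particular, $\{w^{mj+1}\}$ is Fejér monotone if $\alpha\le\alpha^*$.*

(ii) *If $\alpha<\alpha^*$, then $\{z^k\}$ and $\{w^k\}$ converge weakly to the same minimizer of $f$.*

(iii) *If $\alpha\ge\alpha^*$, there are $f$ and $z^0=z^1$ such that $T^{-1}$ is Lipschitz continuous at $0$ and neither $\{z^k\}$ nor $\{w^k\}$ converges weakly. If $\alpha>\alpha^*$, there are also $f$ and $z^0=z^1$ for which $\{w^{mj+1}\}$ is not Fejér monotone.*

*Proof.* (i) Since $w^{mj+1}=y^{mj}-Au^{mj}$, we have
$$\|w^{mj+1}-z^*\|^2=\|y^{mj}-z^*\|^2-2A\langle u^{mj},y^{mj}-z^*\rangle+A^2G_{mj}.$$
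Subtract this from (3.8) with $v=z^*$. Then use $1+A=h>0$ and $\langle u^{mj},y^{mj}-z^*\rangle\ge F_{mj}$.

(ii) Summing (3.9) shows that $u^{mj}\to0$ and $F_{mj}\to0$. Thus $w^{mj+1}-y^{mj}\to0$. By weak lower semicontinuity of $F$, every weak cluster point of $\{w^{mj+1}\}$ is a minimizer. Lemma 2.2 gives $w^{mj+1}\rightharpoonup z^*\in zer(T)$.

Nonexpansiveness of $I-J_{cT}$ gives $\|u^{mj+1}\|\le(1+h)\|u^{mj}\|$. Together with Lemma 2.1(iii), this shows that $u^k\to0$. Hence $w^{k+1}-w^k\to0$ and $z^{k+1}-w^k\to0$, so both full sequences converge weakly to $z^*$.

(iii) Fix a unit vector $e$, and note that $z^0=z^1$ implies $w^1=z^1$.

Suppose first that $M=S\le A$. Take $F=\|\cdot\|$, so that $u^k=w^k/\|w^k\|$ whenever $\|w^k\|\ge1$. Start at $w^1=(\Gamma/2)e$. Since $\Gamma/2\ge1+n\gamma$, we have $u^1=\dots=u^m=e$, and hence
$$w^{m+1}=w^1-\Gamma e=-w^1.$$
By symmetry, the nonzero vectors $z^{mj}=w^{mj}$ alternate in sign. If $A>S$, the initial point $w^1=Se$ gives $w^{m+1}=-Ae$, which is farther from the minimizer $0$.

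Suppose next that $M=|1-\gamma|^{-n}\le A$. Let $F$ be the indicator function of $\{0\}$, so that $u^k=w^k$, and take $w^1=e$. Then
$$w^{k+m}=-A(1-\gamma)^nw^k,$$
and the multiplier has modulus $A/M\ge1$. All iterates lie on one line, and neither $w^{mj+1}-w^{mj}=-hw^{mj}$ nor $z^{mj+1}-z^{mj}=-\gamma w^{mj}$ tends to zero. Thus neither sequence converges weakly. If $A>M$, then $\|w^{m+1}\|>\|w^1\|$.

In both examples, $T^{-1}(v)=\{0\}$ for all small $v$. $\square$

**Remark 3.1.**

- The choice of subsequence matters. On $\mathbb R$, take $F(x)=\max\{x,0\}$, $w^1=S$ and $A>1$. Then $z^m=1$ and $z^{2m}=-A$. So the subsequence $\{z^{mj}\}$, used in [6] for $m=2$, can lose Fejér monotonicity as soon as $\alpha>(2-\gamma)/\gamma$. The extrapolated points keep it up to $\alpha^*$.
- The assumption $T=\partial f$ cannot be dropped. For a nonzero skew linear operator on $\mathbb R^2$, one cycle multiplies $\|w^k\|^2$ by $(1-\gamma(2-\gamma)t)^n(1+(A^2-1)t)$, where any $t\in(0,1)$ can occur. This exceeds $1$ for small $t$ if $A^2>U$. When $\gamma=1$, that condition is $\alpha>\sqrt m$, whereas $\alpha^*=m$.
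- The Moreau envelopes of the examples in (iii) are the Huber and quadratic functions. They are the usual extremal examples for gradient descent [9, 15], where the two terms defining $M$ also occur.

### 3.2. Linear convergence results

**Theorem 3.2.** *Let $0\le\alpha<\alpha^*$, and suppose that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a>0$. Put*
$$\kappa:=\frac{2a}{c\Lambda}+\frac{A^2}{M^2-A^2}.$$
*For every $j$ with $\|u^{mj}\|\le c\tau$, and hence for all large $j$,*
$$\|w^{mj+1}-z^*\|^2\le\frac{\kappa}{1+\kappa}\,\|w^{m(j-1)+1}-z^*\|^2.\tag{3.10}$$
*Consequently, $\{z^k\}$ converges R-linearly to the unique minimizer $z^*$.*

*Proof.* Put $y=y^{mj}$ and $x=J_{aT}(y)$. Since $u^{mj}/c\in T(y)$, we have $\|y-z^*\|\le a\tau$. Also, $(y-x)/a\in T(x)$ and $\|y-x\|\le\|y-z^*\|$. The Lipschitz condition therefore gives $\|x-z^*\|\le\|y-x\|$, so $\|y-z^*\|\le2\|y-x\|$. It follows that
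$$F_{mj}\ge c\,(f(y)-f(x))\ge\frac ca\|y-x\|^2\ge\frac{c}{4a}\|y-z^*\|^2.$$
By the Cauchy–Schwarz inequality,
$$\|w^{mj+1}-z^*\|^2\le\big(\|y-z^*\|+|A|\,\|u^{mj}\|\big)^2\le\kappa\big[2\Lambda F_{mj}+(M^2-A^2)G_{mj}\big].$$
Combining this with (3.9) proves (3.10). Finally, $I-\gamma(I-J_{cT})$ is nonexpansive and fixes $z^*$, so $\|z^{k+1}-z^*\|\le\|w^{m(j-1)+1}-z^*\|$ for $k\in I_j$. $\square$

**Remark 3.2.** For fixed $m,\gamma,\alpha$ and large $a/c$, the gap between $1$ and the factor in (3.10) is of order $c/a$. For general maximal monotone operators, the gap in [6, Theorem 3.2] is of order $c^2/a^2$. We do not claim that the factor in (3.10) is optimal.

### 3.3. Exact error estimates

We need one more estimate, for a full cycle that begins with the long step.

**Lemma 3.3.** *Let $1\le\gamma<2$ and $\max\{A,\sqrt U\}<\mu<M$. Put $\beta:=(\mu^2-A^2)/\Gamma$, and take $\varepsilon>0$ from Lemma 3.1. For $j\ge1$, $p=mj$ and $q=m(j+1)$, we have $G_q\le G_p$ and*
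$$Z:=\mu^2G_q-A^2G_p+\varepsilon\sum_{k\in I_{j+1}}(G_k-G_q)\le\beta(F_p-F_q).\tag{3.11}$$

*Proof.* Put $\theta=\theta(\mu)$, $\Phi=F_p-F_q$, $D=y^p-y^q$ and $X=\Gamma\Phi-\|D\|^2$. Also put
$$\Sigma:=\sum_{k=p}^{q-1}(G_{k+1}-b_k^2G_k),\qquad Y:=2\gamma\sum_{k=p+1}^{q-1}(F_k-F_q).$$
Lemma 3.1, applied to $y^{p+1},\dots,y^q$, states that
$$Z\le\Sigma+\theta Y=\theta(\Sigma+Y)+(1-\theta)\Sigma.\tag{3.12}$$
We bound the two terms separately.

First, let $\zeta\in[-1,1]$ and sum (2.5) over $p\le k<q$ with $v=\frac{1+\zeta}2y^p+\frac{1-\zeta}2y^q$. This gives
$$\Sigma+Y+2AF_p+2SF_q-2\Gamma F(v)\le-\zeta\|D\|^2.$$
By convexity of $F$,
$$\Sigma+Y\le(S-A)\Phi+\zeta X.\tag{3.13}$$

Second, with $d^k:=y^k-y^{k+1}$, inequality (2.5) reads
$$G_{k+1}-b_k^2G_k\le2(F_k-F_{k+1})-\|d^k\|^2+2\langle d^k,y^k-v\rangle-2\gamma_k(F_k-F(v)).$$
Let $s\in[0,\gamma]$ and $\omega:=(h-\gamma)/\Gamma$. Take
$$v=y^k-\frac{s}{2\gamma}d^k\quad(p<k<q),\qquad v=y^p-\frac{s}{2h}d^p-\omega D\quad(k=p).$$
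These points are convex combinations of $y^k$, $y^{k+1}$ and $y^q$, because $s/(2h)+\omega\le1$. Using convexity and summing, we obtain
$$\Sigma\le(2-s-2\omega h)\Phi+2\omega\langle d^p,D\rangle-\sum_{k=p}^{q-1}\Big(1-\frac s{\gamma_k}\Big)\|d^k\|^2.$$
Now insert
$$\|d^k\|^2\ge\frac{2\gamma_k}{\Gamma}\langle d^k,D\rangle-\frac{\gamma_k^2}{\Gamma^2}\|D\|^2.$$
Since $\sum d^k=D$, $\sum\gamma_k=\Gamma$ and $\gamma_p=\gamma+\omega\Gamma$, the result is
$$\Sigma\le(2-\gamma-\omega h)\Phi+\frac{\gamma-s-\omega h}{\Gamma}X.\tag{3.14}$$

We have $\Gamma(S-A)=S^2-A^2$ and $\Gamma(2-\gamma-\omega h)=U-A^2$. Hence (2.3) gives
$$\theta(S-A)+(1-\theta)(2-\gamma-\omega h)=\beta.$$
Combining (3.12)–(3.14), we find
$$Z\le\beta\Phi+\nu X,\qquad \nu:=\theta\zeta+(1-\theta)\frac{\gamma-s-\omega h}{\Gamma}.$$
The admissible choice $(\zeta,s)=((S-A)/\Gamma,\,2\gamma-2)$ gives $\nu=\beta/\Gamma>0$, while $(\zeta,s)=(0,\gamma)$ gives $\nu\le0$. An intermediate choice gives $\nu=0$, which proves (3.11).

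With $\nu=\beta/\Gamma$ and $\Phi\le\|u^p\|\|D\|$, we also get
$$\mu^2G_q-A^2G_p\le Z\le\frac\beta\Gamma\big(2\Gamma\Phi-\|D\|^2\big)\le\beta\Gamma G_p=(\mu^2-A^2)G_p.$$
Thus $G_q\le G_p$. $\square$

**Theorem 3.3.** *Let $m\ge2$, $\gamma\in(0,2)$ and $0\le\alpha<\alpha^*$. Put*
$$\Theta_N:=1+(mN-1)\gamma+(N-1)\alpha\gamma=S+(N-1)\Gamma.$$
*There is $N_0$, depending only on $m,\gamma,\alpha$, with the following property. For every $f$, all initial points, every $z^*\in zer(T)$ and every $N\ge N_0$, with $R:=\|w^1-z^*\|$,*
$$\|y^{mN}-z^*\|^2+2\Theta_NF_{mN}+\Theta_N^2G_{mN}\le R^2.\tag{3.15}$$
*Consequently,*
$$\|w^{mN}-y^{mN}\|\le\frac R{\Theta_N},\qquad f(y^{mN})-\min f\le\frac{R^2}{4c\,\Theta_N}.\tag{3.16}$$
*For every $N$ and $R>0$, each bound in (3.16) is attained by some $f$ and some initial points.*

*If $\gamma\le\bar\gamma$, then (3.15) and (3.16) hold for every $N\ge1$ such that $A\le0$ or $\Theta_NA^{N-1}\le S^N$.*

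*Proof.* Put $K=mN$ and $\ell_k=\sum_{i=k}^{K-1}\gamma_i$, so that $\Theta_N=1+\ell_1$. For $1\le k\le K$, define
$$E_k:=G_k-G_K,\qquad P_k:=F_k-F_K-\ell_kG_K,\qquad W_k:=\sum_{i=k}^{K}\big[2\gamma_iP_i+\gamma_i(2-\gamma_i)E_i\big].$$
These quantities measure the deviation from a trajectory along which $F$ is affine. Note that $E_K=P_K=0$. By (2.6),
$$\sum_{i=k}^{K-1}\big[2\gamma_i(F_i-F_K)+\gamma_i(2-\gamma_i)G_i\big]=W_k+\ell_k(\ell_k+2)G_K.\tag{3.17}$$
Lemma 2.1(i) with $p=1$, $q=K$ and $v=z^*$ now shows that (3.15) holds whenever $W_1\ge0$.

*Case 1: $A\le0$.* Every $\gamma_k$ is at most $1$. Lemma 2.1(iv) and (3.17) give $W_1\ge0$ for every $N$.

*Case 2: $A>0$ and $\gamma\le\bar\gamma$.* Lemma 3.2 gives, for all $v\in\operatorname{dom}F$,
$$\|w^{m(j-1)+1}-v\|^2\ge\|y^{mj}-v\|^2+2S(F_{mj}-F(v))+S^2G_{mj}.\tag{3.18}$$
This proves (3.15) for $N=1$. Let $N\ge2$. Since $A>0$, we also have
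$$\|w^{mj+1}-v\|^2\le\|y^{mj}-v\|^2-2A(F_{mj}-F(v))+A^2G_{mj}.$$
Together, these two inequalities say that (3.1) holds for
$$\psi=SF,\qquad x_i=y^{m(i+1)},\qquad g_i=Su^{m(i+1)},\qquad b=A/S\in(0,1).$$
Sum (3.1) with $v=z^*$ and add (3.18) for $j=1$. We get
$$R^2\ge\|x_{N-1}-z^*\|^2+2\psi_{N-1}+\|g_{N-1}\|^2+\sum_{i=0}^{N-2}\big[(1-b^2)\|g_i\|^2+2(1+b)\psi_i\big].$$

Suppose that $\Theta_NA^{N-1}\le S^N$, which holds for all large $N$ because $A<S$. This condition means
$$\mu:=1+(N-1)(1+b)=\Theta_N/S\le b^{-(N-1)}.$$
Apply Lemma 3.1 with $N-1$ in place of $n$ and $1+b$ in place of $\gamma$. For these parameters $\theta(\mu)=1$, so
$$R^2\ge\|x_{N-1}-z^*\|^2+2\mu\psi_{N-1}+\mu^2\|g_{N-1}\|^2.$$
This is (3.15).

*Case 3: $\gamma>\bar\gamma$.* Fix $\mu$, $\beta$ and $\varepsilon$ as in Lemma 3.3, and put $\theta=\theta(\mu)$. The positive constants $C_0,C_1,C_2$ below depend only on $m,\gamma,\alpha$.

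By Lemmas 2.1(iii) and 3.3, $E_k\ge E_{mj}\ge0$ for $k\in I_j$ and $j\le N$. Define
$$Q_j:=(\mu^2-A^2)E_{mj}+\varepsilon\sum_{k\in I_j}(E_k-E_{mj})\quad(1\le j\le N),\qquad Q_j:=0\quad(j>N).$$
Then $0\le E_k\le C_0Q_j$ for $k\in I_j$, $j\le N$. We bound $W_1$ from below by a combination of the $Q_j$.

Apply (3.2) to the cycle $I_j$, and subtract $G_K$ times the identity $\mu^2-1=n\gamma(2-\gamma)+\theta\gamma^2n(n+1)$. Adding $h(2-h)E_{mj}=(1-A^2)E_{mj}$ to both sides gives
$$Q_j\le\sum_{k\in I_j}\big[\gamma_k(2-\gamma_k)E_k+2\theta\gamma(P_k-P_{mj})\big].$$
The contribution of $I_j$ to $W_1$ is therefore at least
$$Q_j+2(1-\theta)\gamma\sum_{k\in I_j\setminus\{mj\}}P_k+2(h+\theta n\gamma)P_{mj}.$$
The coefficients of the $P_k$ are nonnegative and add up to $2\Gamma$. Hence
$$W_1\ge\sum_{j=1}^N\Big(Q_j+2\Gamma\min_{k\in I_j}P_k\Big).\tag{3.19}$$

We next derive two lower bounds for $P_k$. For $j<N$, subtracting $\beta\Gamma G_K=(\mu^2-A^2)G_K$ from (3.11) gives
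$$\beta(P_{mj}-P_{m(j+1)})\ge Q_{j+1}+A^2(E_{m(j+1)}-E_{mj}).$$
Thus $\beta P_{mj}\ge\sum_{l>j}Q_l-A^2E_{mj}$. If $m\nmid k$, then (3.4) gives
$$(2-\gamma)(P_k-P_{k+1})\ge E_{k+1}-(\gamma-1)^2E_k\ge-E_k.$$
We obtain the first bound:
$$P_k\ge\frac1\beta\sum_{l>j}Q_l-C_1Q_j,\qquad k\in I_j.\tag{3.20}$$

Insert (3.20) into the definition of $W_k$, where $k\in I_j$. For $j<l\le N$, each of the indices $mj,m(j+1),\dots,m(l-1)$ contributes at least $2Q_l/\beta$. The negative terms involving $Q_l$ come only from the cycle $I_l$. Therefore, with $r:=\lceil\beta C_2\rceil$,
$$W_k-E_k\ge\sum_{l\ge j}\Big(\frac{2(l-j)}\beta-C_2\Big)Q_l\ge-C_2\sum_{l=j}^{j+r}Q_l.$$
On the other hand, sum (2.5) from $k$ to $K-1$ with $v=(y^k+y^K)/2$. By convexity, the left side of (3.17) is at most $E_k+(\ell_k+2)(F_k-F_K)$. Equivalently,
$$W_k-E_k\le(\ell_k+2)P_k.$$
If $j\le N/2$, then $\ell_k\ge N/2$, and we obtain the second bound:
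$$P_k\ge-\frac{2C_2}N\sum_{l=j}^{j+r}Q_l,\qquad k\in I_j,\quad j\le N/2.\tag{3.21}$$

Let $\eta:=\min\{1,1/(4\Gamma C_1)\}$. In (3.19), use $\eta$ times (3.20) plus $1-\eta$ times (3.21) when $j\le N/2$, and use (3.20) alone when $j>N/2$. The resulting coefficient of $Q_l$ is at least
$$\frac12-\frac{4\Gamma C_2(r+1)}N\qquad\text{if } l\le N/2,$$
and at least
$$1+\frac{2\Gamma\eta}{\beta}\Big\lfloor\frac N2\Big\rfloor-2\Gamma C_1-\frac{4\Gamma C_2(r+1)}N\qquad\text{if } N/2<l\le N.$$
Both numbers are nonnegative once $N$ exceeds a threshold depending only on $m,\gamma,\alpha$. Then $W_1\ge0$, which completes the proof of (3.15).

The first bound in (3.16) is immediate from (3.15). The second follows from
$$\|y^K-z^*\|^2+\Theta_N^2G_K\ge2\Theta_N\langle u^K,y^K-z^*\rangle\ge2\Theta_NF_K.$$

For sharpness we use the standard example; compare [11, Lemma 2.3]. Let $F=\xi\|\cdot\|$ and $z^0=z^1=Re$, where $\|e\|=1$ and $0<\xi\le R/\Theta_N$. Then $u^k=\xi e$ for $k\le K$, and $y^K=(R-\xi\Theta_N)e$. The choices $\xi=R/\Theta_N$ and $\xi=R/(2\Theta_N)$ give equality in the first and the second bound, respectively. $\square$

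**Remark 3.3.** By Theorem 3.3, the worst-case efficiency per resolvent evaluation is
$$\lim_{N\to\infty}\frac{\Theta_N}{mN}=\frac\Gamma m.$$
Without inertia it equals $\gamma<2$. With inertia, convergence holds exactly when $\Gamma<S+M$. As a function of $\gamma$, the sum $S+M$ increases up to $\bar\gamma$ and decreases afterwards. So the supremum of the efficiency over the range of convergence is $2(1+(m-1)\bar\gamma)/m$. It equals $1+\sqrt2$ for $m=2$ and $8/3$ for $m=3$, and it tends to $4$ as $m\to\infty$. Thus suitable periodic inertia improves on every constant relaxation in the worst case, although only by a constant factor.

**Corollary 3.1.** *Let $L>0$, and consider convex functions $\varphi:H\to\mathbb R$ with an $L$-Lipschitz gradient and a minimizer.*

(i) *Let $n\ge1$, $0<\gamma<2$ and $h\ge\gamma$. Gradient descent that repeats $n$ steps of size $\gamma/L$ followed by one step of size $h/L$ converges weakly to a minimizer, for all such $\varphi$ and all initial points, if and only if*
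$$h<1+\min\{1+n\gamma,\ |1-\gamma|^{-n}\}.$$
*In that case, put $m=n+1$ and $\alpha=h/\gamma-1$. For $N\ge N_0$ and initial distance $R$ to a minimizer, the exact worst-case objective error after $mN-1$ steps is $LR^2/(4\Theta_N-2)$.*

(ii) *Gradient descent with alternating positive steps $h_1/L$ and $h_2/L$ converges weakly to a minimizer, for all such $\varphi$ and all initial points, if and only if $|h_1-h_2|<2$ and $h_1h_2<h_1+h_2$.*

*Proof.* With $c=1/L$, these functions $\varphi$ are exactly the Moreau envelopes of the functions $f$ in (1.1); see [19, Theorem 18.15]. They satisfy
$$c\nabla\varphi=I-J_{cT},\qquad c\,(\varphi(w^k)-\min\varphi)=F_k+\tfrac12G_k.$$
The iteration in (i) is therefore (2.4), and the convergence criterion follows from Theorem 3.1.

For $K=mN$, we have $\|y^K-z^*\|^2\ge2(\Theta_N-1)F_K-(\Theta_N-1)^2G_K$. With (3.15), this gives $(4\Theta_N-2)(F_K+\frac12G_K)\le R^2$. Equality holds in the example at the end of the proof of Theorem 3.3 with $\xi=R/(2\Theta_N-1)$.

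In (ii), dropping the first step of an orbit interchanges $h_1$ and $h_2$, so we may assume $h_1\le h_2$. If $h_1<2$, the criterion is that of (i) with $n=1$. If $h_1\ge2$, the criterion fails, and the iteration does not converge for $\varphi=\frac L2\|\cdot\|^2$ and a nonzero initial point. $\square$

For the two patterns of [12] mentioned in the introduction, Corollary 3.1 shows that, with short steps $1.5$, the exact upper limits for the long step are $3$ for period two and $5$ for period three.

## 4. Conclusion

For convex minimization, we determined the inertial factors for which the generalized PPA with alternating or periodic inertial steps always converges. Throughout that range, the extrapolated points are Fejér monotone, the convergence is linear when $T^{-1}$ is Lipschitz continuous at $0$, and the worst-case errors are given exactly by (3.16) after sufficiently many cycles. We have not determined the worst-case errors for a small number of cycles, the least possible $N_0$, or the best linear factor in Theorem 3.2.
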